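\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cech}{\mathcal{C}}
\newcommand{\Four}{\mathcal{F}}
\newcommand{\ec}{\overline{\chi}}
\newcommand{\ecU}{\overline{\chi}_{\mathcal{U}^d}}
\newcommand{\eb}{\overline{\beta}}
\newcommand{\eN}{\overline{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Well Does the Expected Euler Characteristic Curve Determine the Excess Mass of an Arbitrary Distribution?}
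\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fleckenstein and Hellmer showed that two bounded densities on $\R^d$ have the same expected Euler characteristic curve in the thermodynamic limit exactly when their excess mass transforms coincide. We extend this equivalence to all probability distributions, defining the curve through persistence where necessary, and we make it quantitative. If two curves differ by at most $\eps$, then the largest possible L\'evy distance between the excess masses, on a logarithmic scale, is $(\pi+o(1))\log\log(1/\eps)/\log(1/\eps)$ in every dimension. We also bound the supremum distance. Moreover, the excess mass is determined by any one Betti curve or persistent Betti curve of degree less than $d$ and, for bounded densities, by the limiting covariance of the Euler characteristic. This answers the two questions with which Fleckenstein and Hellmer close their article.
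\end{abstract}

\section{Introduction}

A standard way to summarize a point cloud $X\subset\R^d$ in topological data analysis is to follow an invariant of its \v{C}ech complex $\Cech_r(X)$, the nerve of the closed $r$-balls around its points, as $r$ grows. Suppose that the cloud is a sample of size $n$ from a distribution $F$, and let $\omega_d$ be the volume of the unit ball. In the thermodynamic regime $n\omega_dr_n^d\to\Lambda\in\,]0,\infty[$, the expected Euler characteristic per point gives rise to a curve $\ec_F(\Lambda)$, the EECC. Likewise, the persistent Betti numbers between two such radii give rise to functions $\eb_{k,F}(\Lambda,\Lambda')$.

What do these functions remember about $F$? Let $F$ have a bounded density $f$. By Vishwanath et al.\ \cite{VFKS}, they depend only on the excess mass transform $\hat f(t)=\Prob(f(X)\ge t)$, where $X\sim F$. Fleckenstein and Hellmer \cite[Theorem 1.1]{FH} proved conversely that $\ec_F$ determines $\hat f$. They asked whether the centered curves determine $\hat f$ as well, and whether $\|\hat f-\hat g\|_\infty$ can be bounded in terms of the EECCs.

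Our first result removes the hypothesis from their theorem and adds three equivalent conditions. For general $F$, we let $f$ be the density of the absolutely continuous part, with $f=\infty$ on a Lebesgue null set carrying the singular part. The EECC is then defined through persistent Betti numbers (Definition~\ref{def:curves}). It is the usual limit whenever $F$ has a density in $L^{\lceil d/2\rceil}$, which covers all densities if $d\le2$. For $d\ge3$ the usual limit need not exist.

\begin{theorem}\label{thm:main}
Let $F,G$ be arbitrary probability distributions on $\R^d$. Then conditions i) to v) are equivalent:
\begin{enumerate}[i)]
\item $\hat f(t)=\hat g(t)$ for all $t>0$,
\item $f(X)$ and $g(Y)$ have the same law, where $X\sim F$ and $Y\sim G$,
\item $\eb_{k,F}(\Lambda,\Lambda')=\eb_{k,G}(\Lambda,\Lambda')$ for all $k$ and all $0<\Lambda\le\Lambda'$,
\item $\ec_F=\ec_G$ on a set with an accumulation point in $]0,\infty[$,
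\item for one $k\in\{0,\dots,d-1\}$ and one $\theta\ge1$, we have $\eb_{k,F}(\Lambda,\theta\Lambda)=\eb_{k,G}(\Lambda,\theta\Lambda)$ for all $\Lambda>0$.
\end{enumerate}
If $F$ and $G$ have bounded densities, these are also equivalent to each of the following:
\begin{enumerate}[i)]\setcounter{enumi}{5}
\item the limiting covariance functions of the Euler characteristic agree, in either one of the Bernoulli and Poisson settings,
\item the limiting variances of the Euler characteristic agree for all $\Lambda>0$ in the Poisson setting.
\end{enumerate}
\end{theorem}

Our second result is the sharp quantitative form of $iv)\Rightarrow i)$. Let $L(F,G)$ be the L\'evy distance between the laws of $\log f(X)$ and $\log g(Y)$, and put $Q_F(h)=\sup_{t>0}\Prob(t\le f(X)\le e^ht)$.

\begin{theorem}\label{thm:stability}
Fix $d\ge1$. For $0<\eps<1$, call two probability distributions on $\R^d$ \emph{$\eps$-close} if $\|\ec_F-\ec_G\|_\infty\le\eps$.
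\begin{enumerate}[a)]
\item As $\eps\to0$,
\[
\sup\{L(F,G): F,G\text{ are $\eps$-close}\}=(\pi+o(1))\,\frac{\log\log(1/\eps)}{\log(1/\eps)}.
\]
The same holds if the supremum is restricted to densities bounded by $1$.
\item There are an absolute constant $C$ and a constant $C_d$ such that all $\eps$-close $F,G$ satisfy
\[
\|\hat f-\hat g\|_\infty\le C\,Q_F\Big(\frac1{\log(1/\eps)}\Big)+C_d\sqrt\eps.
\]
\item If $\eps$ is small enough in terms of $d$, then every $F$ is $\eps$-close to some $G$ with $\|\hat f-\hat g\|_\infty\ge Q_F(1)/(8\log(1/\eps))$.
\end{enumerate}
\end{theorem}

For instance, suppose that $\log f(X)$ has a bounded density, as it does for normal distributions with $d\ge2$. Then an error $\eps$ in the EECC leaves an uncertainty of exact order $1/\log(1/\eps)$ in $\hat f$.

We now place these results among earlier ones. The limit of the expected Euler characteristic for bounded densities is due to Bobrowski and Mukherjee \cite{BM}. Hiraoka, Shirai and Trinh \cite{HST} proved the law of large numbers for persistent Betti numbers of stationary processes. Goel, Trinh and Tsunoda \cite{GTT} obtained the integral formula of Theorem~\ref{thm:transform} for densities lying in every $L^p$, $p<\infty$. Functional central limit theorems for the Euler characteristic appear in \cite{TO,KRP}. On the inverse problem, the closest work is \cite{FH}. Its argument uses derivatives of $\ec_F$ at $0$, that is, moments of $f(X)$, which may be infinite in our setting.

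We instead view the curves as convolutions in $\log\Lambda$, as in Wiener's Tauberian theory. For $d=1$ the EECC is a Laplace transform, and logarithmic rates are familiar from Tauberian remainder theorems \cite{Kor} and from the effective Laplace inversion of Stef and Tenenbaum \cite{ST}. Our upper bounds use the smoothing methods of Esseen and Zolotarev, see \cite{Zol,Bob}. To apply them uniformly over all distributions in higher dimensions, we must show that a certain polynomial from integral geometry has no zeros on a vertical line. We do this by a $p$-adic argument.

\section{Background}

Let $F=f\dd x+F_s$ be the Lebesgue decomposition of $F$, with $f=\infty$ on a null set carrying $F_s$.

\begin{definition}
Let $X\sim F$. The \emph{excess mass transform} is $\hat f(t)=\Prob(f(X)\ge t)$ for $t>0$. We write $\mu_F$ for the restriction to $\R$ of the law of $\log f(X)$, and $H_F(x)=\mu_F(]-\infty,x])$. Furthermore,
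\[
L(F,G)=\inf\{h>0: H_F(x-h)-h\le H_G(x)\le H_F(x+h)+h\text{ for all }x\}.
\]
\end{definition}

For densities, $\hat f$ is the transform used in \cite{FH}. As $\hat f(e^x)=1-H_F(x-)$, conditions i) and ii) both say that $\mu_F=\mu_G$. Also, $\int f\,\phi(f)\dd x=\int\phi(e^x)\,\mu_F(\mathrm{d}x)$ for bounded measurable $\phi$.

The sample $X_n$ consists of $n$ independent points with law $F$ in the \emph{Bernoulli setting}, and is a Poisson process with intensity $nF$ in the \emph{Poisson setting}. For $s\le t$, let $\beta_k^{s,t}(X_n)$ be the rank of $H_k(\Cech_s(X_n))\to H_k(\Cech_t(X_n))$ over a fixed field. By the nerve theorem it can be computed from the unions of balls, and it vanishes for $k\ge d$.

\begin{definition}\label{def:curves}
Let $0<\Lambda<\Lambda'$, $n\omega_ds_n^d\to\Lambda$ and $n\omega_dt_n^d\to\Lambda'$. We set
\[
\eb_{k,F}(\Lambda,\Lambda')=\lim_{n\to\infty}n^{-1}\E[\beta_k^{s_n,t_n}(X_n)],\qquad
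\eb_{k,F}(\Lambda,\Lambda)=\lim_{\Lambda'\downarrow\Lambda}\eb_{k,F}(\Lambda,\Lambda'),
\]
and call $\ec_F(\Lambda)=\sum_{k<d}(-1)^k\eb_{k,F}(\Lambda,\Lambda)$ the \emph{EECC}. For a bounded density and any $\Lambda,\Lambda'>0$, the \emph{limiting covariance} is
\[
\Sigma_F(\Lambda,\Lambda')=\lim_{n\to\infty}n^{-1}\operatorname{Cov}\big(\chi(\Cech_{s_n}(X_n)),\chi(\Cech_{t_n}(X_n))\big).
\]
\end{definition}

These limits exist by Theorem~\ref{thm:transform} and Lemma~\ref{lem:cov}. The former also shows that $\ec_F$ is the curve of \cite{FH} when the density is bounded.

The usual limit for the uniform distribution $\mathcal U^d$ on the unit cube is classical. We need it in the following form. Write $[t^j]$ for the coefficient of $t^j$, and put
\[
a_j=\frac{\omega_{d-j}}{j!\,\omega_j\,\omega_d},\qquad A(t)=\sum_{j=0}^da_jt^j,\qquad R(m)=\frac{[t^d]A(t)^m}{a_d},\qquad q(z)=\frac{R(z+1)}{z+1}.
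\]
Since $a_0=1$, the binomial series shows that $R$ is a polynomial of degree $d$. It has $R(0)=0$, $R(1)=1$ and $R(2)=2^d$, so $q$ is a polynomial of degree $d-1$. For a convex body $K$ with intrinsic volumes $V_j(K)$, the iterated kinematic formula \cite[Theorem 5.1.5]{SW} specializes to
\begin{equation}\label{eq:kinematic}
\int_{(\R^d)^k}\one\{K\cap\overline B_1(x_1)\cap\dots\cap\overline B_1(x_k)\ne\emptyset\}\dd x=\omega_d^k\sum_{j=0}^dj!\,\omega_jV_j(K)\,[t^j]A(t)^k.
\end{equation}
For the unit ball, $j!\,\omega_jV_j(K)=a_{d-j}/a_d$, and the right side is $\omega_d^kR(k+1)$. Thus the expected number of simplices with $i$ vertices, per point of a uniform sample, tends to $\eN_i(\Lambda)=R(i)\Lambda^{i-1}/i!$. The alternating sum is
\begin{equation}\label{eq:uniform}
\ecU(\Lambda)=\sum_{k\ge0}q(k)\frac{(-\Lambda)^k}{k!}=q\Big(\Lambda\frac{\mathrm d}{\mathrm d\Lambda}\Big)e^{-\Lambda}.
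\end{equation}
This is $e^{-\Lambda}$ times a polynomial of degree $d-1$, whence
\begin{equation}\label{eq:sector}
|\ecU(z)|\le C_d(\cos y)^{1-d}\qquad\text{for }|\arg z|\le y<\pi/2.
\end{equation}
Here and below, constants may change from line to line.

For Betti numbers we use the following \emph{rank inequality}, compare \cite[Lemma 2.11]{HST}. Let $K_1\subseteq K_2$ and $K_1'\subseteq K_2'$ be finite complexes with $K_i\subseteq K_i'$. Then the ranks of $H_k(K_1)\to H_k(K_2)$ and $H_k(K_1')\to H_k(K_2')$ differ by at most the number of $k$-simplices in $K_1'\setminus K_1$ plus the number of $(k+1)$-simplices in $K_2'\setminus K_2$. This follows by writing the rank as $\dim(Z_k(K_1)+B_k(K_2))-\dim B_k(K_2)$.

Let $\mathcal P$ be a Poisson process of unit intensity. By \cite[Theorem 1.11]{HST}, the limit
\[
b_k(\omega_ds^d,\omega_dt^d)=\lim_{M\to\infty}M^{-d}\,\E[\beta_k^{s,t}(\mathcal P\cap[0,M]^d)]
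\]
exists for $0\le s\le t$. Moreover, $b_k(\lambda,\lambda)$ decays exponentially as $\lambda\to\infty$; see \cite[Section 1, property (iii)]{GTT}, where this is deduced from \cite{BW}.

\begin{lemma}\label{lem:bk}
Let $0\le k<d$. On $\{0\le\lambda\le\lambda'\}$, the function $b_k$ is locally Lipschitz and at most $C/(1+\lambda)$. It is positive where $\lambda>0$.
\end{lemma}

\begin{proof}
The first claim follows from the rank inequality, since the $\eN_i$ are monomials. The second follows from $b_k(\lambda,\lambda')\le b_k(\lambda,\lambda)$. For the third, take a finite $s/4$-dense subset of a round $k$-sphere of radius $3t$ and move each point by at most $s/4$. The union of the $s$-balls contains the sphere. The union of the $t$-balls lies in the $2t$-neighbourhood of the sphere, which retracts onto it. Hence $\beta_k^{s,t}\ge1$ for this configuration. Translates of such configurations, at distance more than $2t$ from all other points, occur in $\mathcal P$ with positive intensity.
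\end{proof}

\section{An Integral Transform Formula for Arbitrary Distributions}

Near a typical point $x$, a large sample resembles a homogeneous process of intensity $nf(x)$. The danger for general $F$ is that a small fraction of tightly packed points creates many cycles. Edelsbrunner, Kahle and Kanazawa \cite{EKK} showed, by snapping points to a grid, that only linearly many cycles can persist over a fixed range of radii. We borrow this device.

\begin{theorem}\label{thm:transform}
For every probability distribution $F$ on $\R^d$ and all $0<\Lambda\le\Lambda'$, we have in both settings
\begin{equation}\label{eq:transform}
\eb_{k,F}(\Lambda,\Lambda')=\int b_k(\Lambda e^x,\Lambda'e^x)\,\mu_F(\mathrm dx),\qquad
\ec_F(\Lambda)=\int\ecU(\Lambda e^x)\,\mu_F(\mathrm dx).
\end{equation}
If $F$ has a density in $L^{\lceil d/2\rceil}$ and $n\omega_dr_n^d\to\Lambda$, then $n^{-1}\E[\beta_k(\Cech_{r_n}(X_n))]\to\eb_{k,F}(\Lambda,\Lambda)$ and $n^{-1}\E[\chi(\Cech_{r_n}(X_n))]\to\ec_F(\Lambda)$.
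\end{theorem}

\begin{proof}
For $0\le g\in L^1$, put $I_g(\Lambda,\Lambda')=\int g\,b_k(\Lambda g,\Lambda'g)\dd x$. Since $b_k$ is bounded and continuous, this is jointly continuous in $g\in L^1$ and $(\Lambda,\Lambda')$.

\emph{Step functions.} Let $g\ge0$ be constant on each of finitely many disjoint cubes and zero elsewhere. Let $Y_n$ be a Poisson process with intensity $ng$. The expected number of $k$- and $(k+1)$-simplices with vertices in different cubes is $O(nt_n)=o(n)$. By the rank inequality we may therefore treat the cubes separately. For the same reason we may assume $n\omega_ds_n^d=\Lambda$ and $n\omega_dt_n^d=\Lambda'$. Rescaling each cube to unit intensity gives
\begin{equation}\label{eq:step}
n^{-1}\E[\beta_k^{s_n,t_n}(Y_n)]\to I_g(\Lambda,\Lambda')\qquad(0<\Lambda\le\Lambda').
\end{equation}
Couple the Poisson sample of $F$ with $Y_n$ so that they share a process of intensity $n\min(f,g)$. The Bernoulli sample arises from the Poisson sample by adding or deleting at most $\sqrt n$ points on average. So, apart from points drawn from $F_s$, the set $X_n\triangle Y_n$ has expected size at most $n\|f-g\|_1+\sqrt n$.

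\emph{The case $\Lambda<\Lambda'$.} Fix a small $\delta>0$ and a cubical grid with cells of diameter $\delta_n=\delta n^{-1/d}$. For a finite set $Z$, let $[Z]$ be the set of centres of the cells it meets. Put $\Delta_n=|[X_n]\triangle[Y_n]|$. A compact null set meets $o(n)$ cells, and such sets carry all but an arbitrarily small part of $F_s$. Hence $\limsup n^{-1}\E[\Delta_n]\le\|f-g\|_1$.

The sets $Z$ and $[Z]$ are within Hausdorff distance $\delta_n/2$, so their unions of balls are interleaved. This gives $\beta_k^{s,t}(Z)\le\beta_k^{s+\delta_n/2,\,t-\delta_n/2}([Z])$ for $t-s\ge\delta_n$, and the same with $Z$ and $[Z]$ exchanged. At radii up to $t_n+\delta_n$, a cell centre lies in a bounded number of simplices spanned by cell centres. Applying the rank inequality to $[X_n]$, $[Y_n]$ and their union, we obtain
\[
\beta_k^{s_n-\delta_n,\,t_n+\delta_n}(Y_n)-C\Delta_n\le\beta_k^{s_n,t_n}(X_n)\le\beta_k^{s_n+\delta_n,\,t_n-\delta_n}(Y_n)+C\Delta_n,
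\]
where $C$ depends on $\delta$ but not on $n$ or $g$. Take expectations, divide by $n$ and use \eqref{eq:step}. Letting $n\to\infty$, then $g\to f$ in $L^1$, and then $\delta\to0$ shows that $\eb_{k,F}=I_f$ for $\Lambda<\Lambda'$. By continuity this extends to $\Lambda=\Lambda'$.

\emph{Densities in $L^p$, where $p=\lceil d/2\rceil$.} The samples are now almost surely in general position. We replace $\Cech_{r_n}(X_n)$ by the homotopy equivalent alpha complex \cite{EH}. Its simplices are the subsets of $X_n$ on the boundary of a closed ball of radius at most $r_n$ with no point of $X_n$ in its interior.

Tile $\R^d$ by cubes $W$ of side $2r_n$. Let $W^+$ be the union of $W$ and its neighbours, and $N_W=|X_n\cap W^+|$. If a simplex belongs to the alpha complex of $X_n$ but not to that of $Y_n$, then its ball contains a point of $X_n\triangle Y_n$, say in $W$. The simplex is then a Delaunay simplex of $X_n\cap W^+$. By the upper bound theorem \cite{McM}, there are at most $CN_W^p$ of those. For every $M\ge1$, the number of such simplices is thus at most
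\[
CM^p|X_n\triangle Y_n|+C\sum_WN_W^p\,\one\{N_W>M\}.
\]
A binomial or Poisson variable $N$ with mean $m$ satisfies $\E[N^p\one\{N>M\}]\le C\Phi_M(m)$, where $\Phi_M(m)=\min\{m+m^p,(m+m^{p+1})/M\}$. So the last sum has expectation at most $Cn\int\Phi_M(f_n)$, where $f_n$ equals on $W$ the average of $f$ over $W^+$. We have $f_n\to f$ in $L^1\cap L^p$, and $g\mapsto\int\Phi_M(g)$ is continuous in this norm. Exchanging the two samples and using the rank inequality, we arrive at
\[
\limsup_{n\to\infty}\frac{\E|\beta_k(\Cech_{r_n}(X_n))-\beta_k(\Cech_{r_n}(Y_n))|}{n}\le CM^p\|f-g\|_1+C\int\big(\Phi_M(f)+\Phi_M(g)\big).
\]
The right side vanishes as $g\to f$ in $L^1\cap L^p$ and then $M\to\infty$. With \eqref{eq:step}, this proves the last sentence of the theorem. The case $F=\mathcal U^d$ identifies $\sum_k(-1)^kb_k(\lambda,\lambda)$ with the function \eqref{eq:uniform}, which yields the second formula in \eqref{eq:transform}.
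\end{proof}

\begin{example}
For $d\ge3$, the order of limits in Definition~\ref{def:curves} matters. We use the linked circles of Edelsbrunner and Pach \cite{EP}. Let $u_i=(\cos i\delta,\sin i\delta,0)$ and $w_j=(1-\cos j\delta,0,\sin j\delta)$ for $1\le i,j\le m$, with $\delta$ small in terms of $m$. Then
\[
|u_i-w_j|^2=1+2(1-\cos i\delta)(1-\cos j\delta)\in[1,1+m^4\delta^4].
\]
A ball containing two points of one family and one of the other has squared radius at least their variance under the weights $\frac14,\frac14,\frac12$. This variance exceeds $\frac14+\frac{\delta^2}{20}$. At $r^2=\frac14+\delta^3$, the \v{C}ech complex therefore consists of two simplices joined by $m^2$ edges, so $\chi=2-m^2$. This remains true if each point is replaced by a non-empty cluster in a tiny ball. If some clusters are empty, we still have $\chi\le2$.

Given $(r_n)$, choose $n_1<n_2<\dots$ inductively. Take a copy of these tiny balls with $m=\lceil n_l^{2/3}\rceil$, scaled so that $r$ becomes $r_{n_l}$ and placed far from the other copies, and spread mass $2^{-l}$ uniformly on it. Let $n_l$ grow fast enough. At $n=n_l$, this copy contributes at most $2-n_l^{4/3}/2$ to $\E[\chi]$. Earlier copies have bounded density and contribute $O(n_l)$, with a constant fixed before $n_l$. Each later copy spans a simplex, so together they contribute at most $n_l$. For this density, $n^{-1}\E[\chi(\Cech_{r_n}(X_n))]\to-\infty$ along $(n_l)$.
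\end{example}

\section{Uniqueness of Excess Mass}

We turn to Theorem~\ref{thm:main}. No explicit formula for $b_k$ is available in general, so the plan is to invert \eqref{eq:transform} using only the behaviour of the kernel at $0$ and $\infty$. The Bernoulli covariance needs one more step, as it is quadratic in $\mu_F$.

\begin{lemma}\label{lem:inject}
Let $b\colon[0,\infty[\,\to\R$ be continuous and not identically zero, with $b(\lambda)=b(0)+O(\lambda)$ at $0$ and $b(\lambda)=O(1/\lambda)$ at $\infty$. If a finite signed measure $\nu$ on $\R$ satisfies $\int b(\Lambda e^x)\,\nu(\mathrm dx)=0$ for all $\Lambda>0$, then $\nu=0$.
\end{lemma}

\begin{proof}
The function $u(x)=b(e^{-x})-b(e^{1-x})$ is $O(e^{-|x|})$ and satisfies $u*\nu=0$. It is not identically zero, for otherwise $b(e^{-x})$ would be periodic with limit $0$ at $-\infty$. Its Fourier transform $\Four u(\xi)=\int u(x)e^{-\ii\xi x}\dd x$ is holomorphic for $|\im\xi|<1$, so its zeros are isolated. The continuous function $\Four\nu$ thus vanishes on a dense set, and $\nu=0$.
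\end{proof}

Let $\alpha(\lambda)=(\lambda\ecU(\lambda))'=\sum_{i\ge1}(-1)^{i-1}i\eN_i(\lambda)$ and $\alpha_F(\Lambda)=\int f\alpha(\Lambda f)\dd x$. Part a) of the next lemma is known under further assumptions on $f$ \cite[Theorem 3.4]{KRP}. The sum of squares in the proof of c) is the one used for Boolean models in \cite{HLS}.

\begin{lemma}\label{lem:cov}
There is a function $v$, depending only on $d$, with the following properties.
\begin{enumerate}[a)]
\item For bounded densities, $\Sigma_F(\Lambda,\Lambda')=\int f\,v(\Lambda f,\Lambda'f)\dd x$ in the Poisson setting. In the Bernoulli setting, $\alpha_F(\Lambda)\alpha_F(\Lambda')$ has to be subtracted.
\item For fixed $\lambda>0$, we have $v(\lambda,\lambda')=\alpha(\lambda)(1-2^{d-1}\lambda')+o(\lambda')$ as $\lambda'\to0$. Moreover, $|v(\lambda,\lambda')-\alpha(\lambda)|\le C\lambda'$ on bounded sets.
\item The function $v(\lambda,\lambda)$ is entire, equals $1$ at $0$, and is $O(\lambda^{3d}e^{-\lambda})$ as $\lambda\to+\infty$.
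\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_\lambda(x_I)$ indicate that the balls of volume $\lambda$ around the points indexed by $I$ have a common point. For $|I|=i$, $|J|=j$ and $|I\cap J|=l\ge1$, fix one shared point at the origin and integrate over the others to define
\begin{equation}\label{eq:vijl}
v_{ijl}(\lambda,\lambda')=\frac{\int h_\lambda(x_I)h_{\lambda'}(x_J)\dd x}{l!\,(i-l)!\,(j-l)!}\le\frac{(2^d\lambda)^{i-l}(2^d\lambda')^{j-1}}{l!\,(i-l)!\,(j-l)!}.
\end{equation}
The bound is summable, and we put $v=\sum_{i,j,l}(-1)^{i+j}v_{ijl}$.

a) Let $N_i$ and $N_j'$ count the simplices with $i$ and $j$ vertices at the two radii. Rescaling and continuity of translations in $L^1$ show that pairs of simplices sharing $l\ge1$ vertices contribute $n\int f\,v_{ijl}(\Lambda f,\Lambda'f)\dd x+o(n)$ to $\E[N_iN_j']$. In the Poisson setting, disjoint pairs contribute exactly $\E[N_i]\E[N_j']$. In the Bernoulli setting, this product is multiplied by the probability that independent uniform subsets of $\{1,\dots,n\}$ of sizes $i$ and $j$ are disjoint. That probability lies in $[1-ij/n,1]$ and equals $1-ij/n+O(n^{-2})$. Finally, $n^{-1}\E[N_i]\to\int f\,\eN_i(\Lambda f)\dd x$. We may sum over $i,j,l$ with signs: as $f$ is bounded, the bound \eqref{eq:vijl} with large fixed $\lambda,\lambda'$ and the bound $n^{-1}\E[N_i]\le C^i/i!$ dominate the terms uniformly in $n$.

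b) The terms with $j=1$ are $v_{i11}=i\eN_i(\lambda)$ and contribute $\alpha(\lambda)$. The terms $v_{i21}=2^d\lambda'\,i\eN_i(\lambda)$ contribute $-2^d\lambda'\alpha(\lambda)$. In $v_{i22}$, the second shared point ranges over a ball of volume $2^d\lambda'$ around the origin. If $I'$ is $I$ without that point, then $h_{\lambda-o(1)}(x_{I'})\le h_\lambda(x_I)\le h_\lambda(x_{I'})$ as $\lambda'\to0$. Hence $v_{i22}/\lambda'\to2^{d-1}(i-1)\eN_{i-1}(\lambda)$, and these terms contribute $2^{d-1}\lambda'\alpha(\lambda)+o(\lambda')$. By \eqref{eq:vijl}, the terms with $j\ge2$ sum to $O(\lambda')$ and those with $j\ge3$ to $O(\lambda'^2)$, uniformly on bounded sets.

c) Let $K$ be the intersection of the balls of volume one around $0,x_2,\dots,x_l$. Let $m_k(K)$ be the measure of the set of $k$-tuples of such balls having a common point in $K$. Grouping terms by $l$ gives
\[
v(\lambda,\lambda)=\sum_{l\ge1}\frac{\lambda^{l-1}}{l!}\int_{K\ne\emptyset}\Big(\sum_{k\ge0}\frac{(-\lambda)^k}{k!}m_k(K)\Big)^2\dd x_2\cdots\dd x_l.
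\]
This is an everywhere convergent power series with constant term $1$. By \eqref{eq:kinematic}, $m_k(K)$ is a polynomial in $k$ of degree at most $d$, with coefficients bounded uniformly in $K$. So the inner sum is $O((1+\lambda)^de^{-\lambda})$. It remains to note that $\sum_l\eN_l(\lambda)=O((1+\lambda)^de^{\lambda})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu_F=\mu_G$, then all other conditions hold by Theorem~\ref{thm:transform} and Lemma~\ref{lem:cov}~a). Clearly iii) implies v). Under v), Lemma~\ref{lem:bk} allows us to apply Lemma~\ref{lem:inject} with $b(\lambda)=b_k(\lambda,\theta\lambda)$ and $\nu=\mu_F-\mu_G$. Next, \eqref{eq:sector} and \eqref{eq:transform} show that EECCs extend holomorphically to $\re\Lambda>0$. Thus iv) gives $\ec_F=\ec_G$ everywhere, and we take $b=\ecU$. Under vii), and hence under the Poisson version of vi), we take $b(\lambda)=v(\lambda,\lambda)$.

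It remains to consider vi) in the Bernoulli setting. Put $m_F=\int f^2\dd x$, so that $\alpha_F(\Lambda')=1-2^dm_F\Lambda'+O(\Lambda'^2)$. Lemma~\ref{lem:cov} and dominated convergence yield
\[
\lim_{\Lambda'\downarrow0}\frac{\Sigma_F(\Lambda,\Lambda')}{\Lambda'}=2^{d-1}\int\alpha(\Lambda e^x)\,(2m_F-e^x)\,\mu_F(\mathrm dx).
\]
By Lemma~\ref{lem:inject} with $b=\alpha$, the signed measures $(2m_F-e^x)\mu_F$ and $(2m_G-e^x)\mu_G$ coincide. Their total masses are $m_F$ and $m_G$, so $m_F=m_G$. Hence $\mu_F$ and $\mu_G$ agree away from the point $\log(2m_F)$. Both are probability measures, so they agree there too.
\end{proof}

\begin{remark}
Consider densities on $[0,1]^d$ which are uniform limits of densities constant on the cells of regular grids. By \cite[Theorem 3.4]{KRP}, the centered Euler characteristic curves, divided by $\sqrt n$, converge on compact intervals to a centered Gaussian process whose covariance is $\Sigma_F$. So two such densities have the same limit process if and only if $\hat f=\hat g$, in either setting. This answers the first question of \cite[Section 5]{FH}.
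\end{remark}

\section{Stability of Excess Mass}

This section proves Theorem~\ref{thm:stability}. Put $\kappa(x)=\frac{\mathrm d}{\mathrm dx}\ecU(e^{-x})$. By \eqref{eq:uniform}, $\kappa$ arises from the density $e^{-x}\exp(-e^{-x})$ by applying $q(-\mathrm d/\mathrm dx)$. Together with \eqref{eq:transform} and Fubini's theorem, this gives
\begin{equation}\label{eq:conv}
\ec_F(e^{-x})=(\kappa*H_F)(x),\qquad\Four\kappa(\xi)=q(-\ii\xi)\,\Gamma(1+\ii\xi).
\end{equation}
Isolated zeros of the Fourier transform did no harm in Lemma~\ref{lem:inject}. Now we want to divide by $\Four\kappa$, so we first exclude them.

\begin{lemma}\label{lem:zeros}
In every dimension, $R$ has no root with real part $1$. Hence $q$ has no root on the imaginary axis.
\end{lemma}

\begin{proof}
For $d\le2$ we have $R(m)=m^d$, so let $d\ge3$. If $d$ is odd, choose a prime $p>d$. If $d$ is even, choose a prime with $d/2<p<d$ by Bertrand's postulate. In both cases $p$ is odd and $d<2p$. Since $\pi$ is transcendental, the $p$-adic valuation extends to a valuation $\ord$ on $\mathbb Q(\pi)$ with $\ord p=1$ and $\ord\pi=-1$. Extend it further to the algebraic closure of $\mathbb Q(\pi)$ in $\mathbb C$, which contains the roots of $R$.

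We first claim that
\begin{equation}\label{eq:ord}
\ord(a_j/a_1^j)\ge2\qquad(2\le j\le d).
\end{equation}
From $\omega_j=2^{\lceil j/2\rceil}\pi^{\lfloor j/2\rfloor}/j!!$ we get, up to a power of $2$,
\[
a_j=\pi^{-e_j}\frac{d!!}{(j-1)!!\,(d-j)!!},\qquad e_j=\begin{cases}2\lfloor j/2\rfloor&d\text{ odd},\\ j&d\text{ even}.\end{cases}
\]
For odd $d$ the rational factors have valuation zero, so $\ord(a_j/a_1^j)=2\lfloor j/2\rfloor$. For even $d$ the powers of $\pi$ cancel in $a_j/a_1^j$, and $p\nmid d!!$. The denominator $(j-1)!!\,(d-j)!!$ contains $p$ exactly once for $j=1$ and not at all for $j=2$. In general it contains $p$ at most once, because $(j-1)+(d-j)<2p$. So the valuation is $2$ for $j=2$ and at least $j-1$ for $j\ge3$. This proves \eqref{eq:ord}.

Write $(m)_l=m(m-1)\cdots(m-l+1)$. By \eqref{eq:ord} and the binomial series, $R$ is a constant multiple of
\[
\tilde R(m)=d!\,[t^d]A(t/a_1)^m=(m)_d+\sum_{l=1}^{d-1}c_l\,\frac{d!}{l!}\,(m)_l,\qquad\ord c_l\ge2.
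\]
This polynomial is monic, and its coefficients have non-negative valuation. So do its roots. For $0\le j<d$, consider the disc $U_j=\{m:\ord(m-j)>1\}$.

\emph{Every root lies in some $U_j$.} A root $m$ has $\ord\,(m)_d\ge2$. Let $j\ge0$ be minimal with $\ord(m-j)>0$. Then $j<p$, and the only other factor of $(m)_d$ which can have positive valuation is $m-j-p$. If $j+p\ge d$, this factor is absent and $m\in U_j$. Otherwise $p<d$, and every term of the sum has valuation greater than $2$: for $l>j$ it contains the factor $m-j$, and for $l\le j$ the prime $p$ divides $d!/l!$. Hence $\ord(m-j)+\ord(m-j-p)>2$, and $m\in U_j\cup U_{j+p}$.

\emph{No $U_j$ contains two distinct roots.} The number $\tilde R'(j)$ differs from $\pm j!\,(d-1-j)!$ by a term of valuation at least $2$. This integer divides $(d-1)!$, so $\ord\tilde R'(j)\le1$. For distinct $m,m'\in U_j$, Taylor expansion at $j$ shows that $(\tilde R(m)-\tilde R(m'))/(m-m')$ differs from $\tilde R'(j)$ by a term of valuation greater than $1$. It is therefore non-zero.

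Now let $m$ be a root with $\re m=1$. Its complex conjugate $2-m$ is a root too, and differs from $m$ because $R(1)=1$. Say $m\in U_j$ and $2-m\in U_{j'}$. Then $\ord(j+j'-2)>1$, so $p^2$ divides $j+j'-2$. As $|j+j'-2|\le2d-4<4p-4\le p^2$, we get $j+j'=2$. The case $j=j'=1$ would put two roots into $U_1$. So one of the two roots lies in $U_0$ and must equal the root $0$. This contradicts $\re m=1$.
\end{proof}

Next we recover a smoothed version of $D=H_F-H_G$. To reach the constant $\pi$, we smooth with the square of the Fourier transform of Kaiser's window from signal processing.

\begin{lemma}\label{lem:smooth}
Let $T\ge1$, $\tau\ge2$ and $\eta=\tau/T$. There is a probability density $\rho$ on $\R$ with mass at most $C\tau^2e^{-\tau}$ outside $[-\eta,\eta]$, where $C$ is absolute, such that all $F,G$ satisfy
\[
\|\rho*D\|_\infty\le C_d\,Te^{\pi T/2}\,\|\ec_F-\ec_G\|_\infty.
\]
\end{lemma}

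\begin{proof}
Let $\rho_0(x)=(\sin\zeta/\zeta)^2$ with $\zeta=\frac T2\sqrt{x^2-\eta^2}$. This function is entire of exponential type $T$ and non-negative on $\R$. For $|x|>\eta$ it is at most $\min\{1,4T^{-2}(|x|-\eta)^{-2}\}$, so its integral over this region is at most $8/T$. For $|x|\le1/T$ it is at least $4\tau^{-2}\sinh^2\frac{\tau-1}2$. Hence $\rho=\rho_0/\int\rho_0$ satisfies the tail bound. By the Paley--Wiener theorem, $\Four\rho$ is supported in $[-T,T]$.

We have $|\Gamma(1+\ii\xi)|^2=\pi\xi/\sinh(\pi\xi)\ge e^{-\pi|\xi|}$ and $(\Gamma'/\Gamma)(1+\ii\xi)=O(1+|\xi|)$. By \eqref{eq:conv} and Lemma~\ref{lem:zeros}, both $1/\Four\kappa$ and its derivative are therefore bounded by $C_d(1+|\xi|)e^{\pi|\xi|/2}$. Let $\psi$ be $1$ on $[-T,T]$, zero outside $[-T-1,T+1]$ and linear in between. Define $w$ by $\Four w=\psi/\Four\kappa$. By Cauchy--Schwarz and Plancherel,
\[
\|w\|_1\le C\big(\|\Four w\|_2+\|(\Four w)'\|_2\big)\le C_d\,Te^{\pi T/2}.
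\]
Comparing Fourier transforms gives $\rho=\rho*w*\kappa$. Thus $\|\rho*D\|_\infty\le\|w\|_1\|\kappa*D\|_\infty$, and \eqref{eq:conv} finishes the proof.
\end{proof}

The matching examples are built on the zeros of $\cos\sqrt{z^2-\tau^2}$, the classical entire analogue of the Chebyshev polynomials.

\begin{lemma}\label{lem:extremal}
For all large $T$, there are $F,G$ with densities bounded by $1$ such that
\[
\|\ec_F-\ec_G\|_\infty\le C_d\,T^{d-1}e^{-\pi T/2},\qquad L(F,G)\ge\frac{2(\log T-4\log\log T)}T.
\]
\end{lemma}

\begin{proof}
Put $\tau=\log T-4\log\log T$, $\eta=\tau/T$ and
\[
S(z)=(z^2-\eta^2)\cos\big(T\sqrt{z^2-\eta^2}\big),\qquad\sigma=\sum_{S(z)=0}\frac{\delta_z}{S'(z)}.
\]
The even entire function $S$ has only simple zeros. They are $\pm\eta$ and $\pm z_j$, where $z_j=(\eta^2+\theta_j^2/T^2)^{1/2}$ and $\theta_j=(j+\frac12)\pi$ for $j\ge0$. We have $|S'(\eta)|=2\eta$ and $|S'(z_j)|=\theta_jz_j\ge\theta_j^2/T$. So $\sigma$ is an odd signed measure which vanishes on $]-\eta,\eta[$. Since $\sum_j\theta_j^{-2}=\frac12$, its total variation satisfies
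\[
1\le1/\eta\le\|\sigma\|\le1/\eta+T\le2T.
\]
On the boundary of the square with corners $(\pm1\pm\ii)N\pi/T$, the cosine equals $\cos(Tz+O(1/N))$ and has modulus at least $\frac12$ for large integers $N$. There $1/S=O(N^{-2})$, which justifies the following two uses of the residue theorem.

First, we sum the residues of $1/S$ in the right half-plane. Restricting the resulting integral to $|u|\le1/T$, we find
\begin{equation}\label{eq:mass}
\sigma(]0,\infty[)=\frac1{2\pi}\int_\R\frac{\mathrm du}{(u^2+\eta^2)\cosh(T\sqrt{u^2+\eta^2})}\ge\frac{Te^{-\tau-1}}{\pi(\tau+1)^2}\ge c\log^2T.
\end{equation}

Second, we integrate $\ecU(\Lambda e^z)/S(z)$ around the strip $|\im z|\le y$, where $y=\frac\pi2-\frac1T$. If $w^2=z^2-\eta^2$, then
\[
2(\im w)^2=|w^2|-\re(w^2)\ge|z^2|-\re(z^2)=2(\im z)^2.
\]
Hence $|S(z)|\ge|z^2-\eta^2|\sinh(Ty)$ on both boundary lines. On each of them, $\int|z^2-\eta^2|^{-1}|\mathrm dz|\le\pi/y$ by Cauchy--Schwarz. With \eqref{eq:sector}, we obtain for all $\Lambda>0$
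\begin{equation}\label{eq:small}
\Big|\int\ecU(\Lambda e^x)\,\sigma(\mathrm dx)\Big|\le\frac{C_d(\cos y)^{1-d}}{y\sinh(Ty)}\le C_d\,T^{d-1}e^{-\pi T/2}.
\end{equation}

Now restrict $\sigma$ to a symmetric bounded interval so large that the discarded variation is below $e^{-\pi T/2}$. This only affects the constants in \eqref{eq:mass} and \eqref{eq:small}. The negative and positive parts of $2\sigma/\|\sigma\|$ are finitely supported probability measures, which we realize as $\mu_F$ and $\mu_G$. Indeed, $\sum_iw_i\delta_{x_i}$ belongs to the density with values $e^{x_i}$ on disjoint cubes of volumes $w_ie^{-x_i}$. The bound on the EECCs follows from \eqref{eq:small}. The functions $H_F$ and $H_G$ are constant on $[-\eta,\eta[$, where by \eqref{eq:mass} their difference is at least $c\log^2T/T>2\eta$. Hence $L(F,G)\ge2\eta$.

Finally, a common dilation of $\R^d$ makes both densities at most $1$. It translates $\mu_F$ and $\mu_G$ by the same amount, which changes neither distance.
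\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Write $\ell=\log(1/\eps)$.

a) Let $F,G$ be $\eps$-close. Apply Lemma~\ref{lem:smooth} with $T=\frac2\pi(\ell-2\log\ell)$ and $\tau=\log T+2\log\log T$. Then both $\|\rho*D\|_\infty$ and the mass $\delta$ of $\rho$ outside $[-\eta,\eta]$ are at most $C_d/T$. By monotonicity,
\[
H_F(x-\eta)-\delta\le(\rho*H_F)(x)\le(\rho*H_G)(x)+C_d/T\le H_G(x+\eta)+\delta+C_d/T,
\]
and likewise with $F$ and $G$ exchanged. For small $\eps$ we have $3C_d/T\le2\eta$, so
\[
L(F,G)\le2\eta=(\pi+o(1))\frac{\log\ell}{\ell}.
\]
For the reverse inequality, use Lemma~\ref{lem:extremal} with $T=\frac2\pi(\ell+d\log\ell)$.

b) Enlarging $C_d$, we may assume $\ell\ge4$. Apply Lemma~\ref{lem:smooth} with $T=\ell/4$ and an absolute constant $\tau$ so large that the tail mass is at most $\frac14$. Since $\pi/8<\frac12$, we get $\|\rho*D\|_\infty\le C_d\sqrt\eps$.

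Fix $x\in\R$. As $H_G$ is non-decreasing, $D\ge D(x)-Q_F(2\eta)$ on $[x-2\eta,x]$ and $D\le D(x)+Q_F(2\eta)$ on $[x,x+2\eta]$. Evaluating $\rho*D$ at $x-\eta$ if $D(x)\ge0$, and at $x+\eta$ otherwise, gives
\[
\|\rho*D\|_\infty\ge\tfrac34|D(x)|-Q_F(2\eta)-\tfrac14\|D\|_\infty.
\]
Taking the supremum over $x$ yields $\|\hat f-\hat g\|_\infty=\|D\|_\infty\le2Q_F(8\tau/\ell)+2C_d\sqrt\eps$. The claim follows since $Q_F$ is monotone and subadditive.

c) We may assume $\mu_F\ne0$. Choose a closed unit interval $I$ with $\mu_F(I)\ge Q_F(1)/2$, and let $N=\lceil\ell\rceil$. Gaussian quadrature provides a positive measure on $I$ which consists of at most $N$ atoms and has the same moments as $\mu_F|_I$ up to order $2N-1$. Let $\mu$ arise from $\mu_F$ by substituting this measure for $\mu_F|_I$.

By \eqref{eq:sector}, the function $\ecU(\Lambda e^z)$ is bounded on the unit disc around the midpoint of $I$, uniformly in $\Lambda$. Its Taylor polynomial of degree $2N-1$ thus approximates it on $I$ within $C_d4^{-N}$. For small $\eps$, the substitution therefore changes the second integral in \eqref{eq:transform} by at most $\eps/2$. Since $\kappa$ is bounded, we can move the new atoms off the atoms of $\mu_F$ at a further cost of at most $\eps/2$. One of them has mass at least $\mu_F(I)/N$. So the distribution functions of $\mu$ and $\mu_F$ have supremum distance at least $\mu_F(I)/(2N)\ge Q_F(1)/(8\ell)$.

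It remains to find $G$ with $\mu_G=\mu$. Let $w=\mu(\R)$, and let $y\colon]0,w[\,\to\R$ be the quantile function of $\mu$. The map $u\mapsto\int_{w/2}^ue^{-y(s)}\dd s$ pushes Lebesgue measure on $]0,w[$ forward to a measure with density $e^{y(u)}$ at the image of $u$. Take its product with the uniform distribution on $[0,1]^{d-1}$ and add an atom of mass $1-w$.
\end{proof}

This settles the second question of \cite[Section 5]{FH}, including its topological part.

\begin{corollary}
The map $\hat f\mapsto\ec_F$ and its inverse are uniformly continuous with respect to $L$ and the supremum norm. If excess masses are also measured in the supremum norm, then the inverse is continuous at $\ec_F$ if and only if $\hat f$ is continuous on $]0,\infty[$.
\end{corollary}

\begin{proof}
For $h>L(F,G)$, we have $|D(x)|\le H_F(x+h)-H_F(x-h)+h$. So \eqref{eq:conv} gives $\|\ec_F-\ec_G\|_\infty\le(2\|\kappa\|_\infty+\|\kappa\|_1)L(F,G)$. The inverse is covered by Theorem~\ref{thm:stability}~a). If $\hat f$ is continuous, then $Q_F(h)\to0$ as $h\to0$, and part b) applies. Otherwise $\mu_F$ has an atom. Dilating $F$ translates $\mu_F$, so there are $G$ with $L(F,G)$ arbitrarily small for which $\mu_G$ has no atom at that point. For these, $\|\hat f-\hat g\|_\infty$ is at least half the mass of the atom.
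\end{proof}

\section{Outlook}

Two problems remain open. The first concerns fluctuations. Conditions vi) and vii) were only treated for bounded densities, and in the Bernoulli setting we used covariances between different radii. We do not know whether the Bernoulli variance alone determines the excess mass in every dimension.

The second is whether a single Betti curve determines the excess mass more stably than the EECC. The constant $\pi$ in Theorem~\ref{thm:stability} comes from the holomorphic extension of $\ecU$ to a half-plane. If $b_k$ is less regular, as percolation suggests for $d\ge2$, a better modulus is conceivable. Proving one would require a substitute for Lemma~\ref{lem:zeros} together with lower bounds for the corresponding Fourier transform.

\end{document}
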